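# Sharp Smoothness Thresholds Outside the Constraint Set for an Inertial Method for Bilevel Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial method of Yimer, Kumam, Gebrie and Wangkeeree assumes that the lower level gradient is Lipschitz on the constraint set $C$, but evaluates it outside $C$. We determine how much regularity is needed there. Let $C$ be bounded with nonempty interior, and let the objective be convex and continuously differentiable on the whole Hilbert space. Let $\omega(t)$ be the largest change of the gradient between a point within distance $t$ of $C$ and its projection. The method converges strongly if $\omega(t)=o(\sqrt t)$. If the dimension $N$ is finite, the relaxation parameters have a limit $\rho>0$, and the steepest descent weights decay like a power of $n$, then $\omega(t)=o(\sqrt{t\log(1/t)})$ is enough. For $N\ge3$, examples show that $o$ cannot be replaced by $O$ in the second condition, nor in the first when $\rho=0$ or $N=\infty$. At the second threshold we bound the asymptotic squared error, with optimal linear dependence on $N$. In a planar example the method converges to a feasible point that is not the solution.

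**Keywords:** bilevel variational inequality; gradient-projection; inertial term; modulus of continuity; lower bound

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$. Given $F:H\to H$, a convex function $f$ and nonexpansive mappings $U_1,\dots,U_M:C\to C$, the problem BVIPO-FM is to

$$\text{find }\bar x\in\Omega\text{ such that }\langle F(\bar x),x-\bar x\rangle\ge0\quad\forall x\in\Omega,\tag{1}$$

where

$$\Omega=\Big(\bigcap_{j=1}^M\operatorname{Fix}U_j\Big)\cap\operatorname*{arg\,min}_Cf.$$

Yimer et al. [1] proposed a method for (1) that combines inertia, gradient-projection, Mann steps and Yamada's hybrid steepest descent [2]. Their Theorem 1 asserts strong convergence when $\nabla f$ is Lipschitz *on $C$*. However, the iterates leave $C$, and the proof uses that $P_C(I-\lambda\nabla f)$ is averaged on *all of $H$*. It is therefore natural to ask how far that theorem extends beyond globally Lipschitz gradients.

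Earlier work does not answer this question. The strongly convergent methods in [3–5] use a Lipschitz bound at every point where the gradient is evaluated. Less regular objectives are treated with vanishing steps [6] or with line searches [7,8], whereas the steps in [1] are bounded away from zero and fixed in advance. Drori [9] showed that a smooth convex function on a convex set need not extend to the whole space with the same constant. Sharp thresholds for related viscosity methods appear in [10], but they concern vanishing step parameters and not the regularity of $f$.

In this paper, $C$ is bounded with nonempty interior and $f$ is convex and continuously differentiable on $H$. We measure $\nabla f$ outside $C$ by the modulus $\omega$ of Definition 1. For steepest descent weights $\alpha_n\sim cn^{-\gamma}$ with $0<\gamma\le1$, relaxation parameters $\rho_n\to\rho$, and $N=\dim H\ge3$, our results are as follows.

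| Case | Convergence is guaranteed if | Convergence can fail with |
|---|---|---|
| $\rho=0$ or $N=\infty$ | $\omega(t)=o(\sqrt t)$ | $\omega(t)=O(\sqrt t)$ |
| $\rho>0$ and $N<\infty$ | $\omega(t)=o(\sqrt{t\log(1/t)})$ | $\omega(t)=O(\sqrt{t\log(1/t)})$ |

Thus relaxation, which the experiments in [1] suggest taking close to zero, gains exactly a factor $\sqrt{\log(1/t)}$, and only in finite dimensions.

The mechanism can be described informally. The steepest descent step moves the iterate a distance of order $\alpha_n$ out of $C$, and the next gradient step pushes it back by about $\omega(\alpha_n)$. This can add about $\omega(\alpha_n)^2$ to the squared error, while $F$ removes an amount of order $\alpha_n$. When $\rho>0$, each push is remembered for about $\log(1/\alpha_n)$ steps, and further pushes during that time need new directions. We count these directions by the determinant argument used for linear bandits [11,12]. Our lower bound uses a maximum of affine functions, smoothed as in [13].

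## 2. Preliminary

We write $P_C$ for the metric projection and $d(x,C)=\|x-P_Cx\|$.

**Definition 1.** The *exterior modulus* of $\nabla f$ is

$$\omega(t)=\sup\{\|\nabla f(z)-\nabla f(P_Cz)\|:d(z,C)\le t\}.$$

We put

$$\sigma_0=\limsup_{t\downarrow0}\frac{\omega(t)^2}{t},\qquad\sigma_1=\limsup_{t\downarrow0}\frac{\omega(t)^2}{t\log(1/t)}.$$

Note that $\sigma_0<\infty$ implies $\sigma_1=0$.

**Lemma 1** ([14])**.** *If $f$ is convex and $\nabla f$ is $L$-Lipschitz on a nonempty open convex set, then for all $x,y$ in that set*

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2.$$

By continuity, Lemma 1 also holds on a closed convex set $C$ with nonempty interior. Hence, for $0<\lambda<2/L$, the mapping $P_C(I-\lambda\nabla f):C\to C$ is nonexpansive. Its fixed points are the minimizers of $f$ on $C$.

**Lemma 2** ([15])**.** *If $T:C\to C$ is nonexpansive, $c_n\in C$, $c_n\rightharpoonup p$ and $c_n-Tc_n\to0$, then $Tp=p$.*

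**Lemma 3** ([16])**.** *Let $v_n,S\ge0$ and $A_n\in(0,1)$ with $\sum A_n=\infty$. If $v_{n+1}\le(1-A_n)v_n+A_n(S+o(1))$, then $\limsup v_n\le S$.*

## 3. Main Result

We make the following assumptions.

- **(A1)** $F$ is $\beta$-strongly monotone and $\kappa$-Lipschitz on $H$.
- **(A2)** $\nabla f$ is $L$-Lipschitz on $C$.
- **(A3)** $C$ is bounded with nonempty interior, $f$ is convex and continuously differentiable on $H$, and $\Omega\ne\emptyset$.

Then (1) has a unique solution $\bar x$. We recall the method of [1].

---

**Algorithm 1.** Take $x_0,x_1\in C$ and parameters such that:

- **(C1)** $0\le\theta<1$;
- **(C2)** $0<\mu<\min\{2\beta/\kappa^2,1/(2\beta)\}$;
- **(C3)** $0<\alpha_n<1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$;
- **(C4)** $0<\varepsilon_n=o(\alpha_n)$;
- **(C5)** $0\le\rho_n\le1-\alpha_n$, $\rho_n\to\rho<1$;
- **(C6)** $0<\underline\lambda\le\lambda_n\le\overline\lambda<2/L$, $\lambda_n\to\hat\lambda$;
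- **(C7)** $0<\underline\beta\le\beta_n\le\overline\beta<1$.

At iteration $n$, take $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$ and compute

$$\begin{aligned}
z_n&=x_n+\theta_n(x_n-x_{n-1}),\\
y_n&=P_C(z_n-\lambda_n\nabla f(z_n)),\\
t_n&=(1-\beta_n)y_n+\beta_nU_{j_n}y_n,\qquad j_n\in\operatorname*{arg\,max}_j\|U_jy_n-y_n\|,\\
x_{n+1}&=\rho_nz_n+(1-\rho_n)t_n-\mu\alpha_nF(t_n).
\end{aligned}$$

---

Some of our statements also require

- **(R)** $\alpha_n\sim cn^{-\gamma}$ for some $c>0$ and $\gamma\in(0,1]$.

All the weights tested in [1] satisfy (R). Throughout, we write

$$c_n=P_Cz_n,\quad d_n=\|z_n-c_n\|,\quad\delta_n=d(x_n,C),\quad V_n=\|x_n-\bar x\|^2,$$

$$e_n=\nabla f(z_n)-\nabla f(c_n),\quad s_n=y_n-c_n,\quad r_n=\|U_{j_n}y_n-y_n\|,\quad q_n=\|s_n\|+r_n.$$

We also use the constants

$$G=\sup_C\|F\|,\quad\bar\rho=\frac{1+\rho}2,\quad K_1=\frac{\mu G+2}{1-\bar\rho},\quad\nu=\frac{2-\overline\lambda L}4,$$

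$$\chi=\frac{1-\rho}8\min\{\nu,\underline\beta(1-\overline\beta)\},\qquad K=\frac{K_1\overline\lambda^2}{2\mu\beta\chi}.$$

**Lemma 4.** *We have $\delta_n\to0$ and $d_n\to0$. For large $n$,*

$$d_n\le\frac{\delta_n-\delta_{n+1}}{1-\bar\rho}+K_1\alpha_n.\tag{2}$$

*Under (R), $\limsup d_n/\alpha_n<K_1$.*

**Proof.** Since $t_n\in C$ and $d(\cdot,C)$ is convex, $\delta_{n+1}\le\rho_nd_n+\mu G\alpha_n$. Also $d_n\le\delta_n+\varepsilon_n$. Thus, for large $n$,

$$\delta_{n+1}\le\bar\rho\,\delta_n+(\mu G+1)\alpha_n.$$

This gives $\delta_n,d_n\to0$ and (2). Under (R) we have $\alpha_{n+1}/\alpha_n\to1$, so $\limsup\delta_n/\alpha_n\le(\mu G+1)/(1-\bar\rho)$. □

In particular, the iterates are bounded. The next lemma shows that the change of the gradient outside $C$ is almost normal to $C$.

**Lemma 5.** *Let $z\in H$, $c=P_Cz$, $d=\|z-c\|$ and $e=\nabla f(z)-\nabla f(c)$. For $p\in C$ and $\vartheta\in(0,1]$, put $c_\vartheta=c+\vartheta(p-c)$ and $R=\|p-c\|$. Then*

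$$\langle\nabla f(z)-\nabla f(c_\vartheta),p-c\rangle\le\|\nabla f(z)-\nabla f(c_\vartheta)\|\,d/\vartheta,\tag{3}$$

$$\langle e,p-c\rangle\le L\vartheta R^2+\|e\|d/\vartheta+LRd.\tag{4}$$

**Proof.** Since $z-c_\vartheta=(z-c)-\vartheta(p-c)$, monotonicity of $\nabla f$ gives (3). Then (4) follows from $\|\nabla f(c_\vartheta)-\nabla f(c)\|\le L\vartheta R$. □

**Lemma 6.** *Let $\sigma_1<\infty$ and $\eta\in(0,1)$. If $d=d(z,C)$ is small enough and $c=P_Cz$, then for all $p\in C$*

$$\langle\nabla f(z)-\nabla f(p),c-p\rangle\ge\frac{1-\eta}L\|\nabla f(c)-\nabla f(p)\|^2-\eta d.\tag{5}$$

**Proof.** For $d=0$ this is Lemma 1. For small $d>0$ we have $\|e\|\le d^{9/20}$. Put $Q=\langle\nabla f(c)-\nabla f(p),c-p\rangle$. The estimates below are uniform because $C$ is bounded.

*Case 1: $Q\ge d^{2/3}$.* By (4) with $\vartheta=d^{7/10}$, we have $\langle e,p-c\rangle\le O(d^{7/10})\le\eta Q$. The left side of (5) is therefore at least $(1-\eta)Q$, and Lemma 1 applies.

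*Case 2: $Q<d^{2/3}$.* Take $\vartheta=d^{2/5}$. By Lemma 1 and monotonicity,

$$\|\nabla f(c)-\nabla f(c_\vartheta)\|^2\le L\vartheta\langle\nabla f(c)-\nabla f(c_\vartheta),c-p\rangle\le L\vartheta Q\le Ld^{16/15}.$$

Using Lemma 1 again, together with $\|a-b\|^2\ge(1-\eta)\|a\|^2-\|b\|^2/\eta$, we get

$$\langle\nabla f(c_\vartheta)-\nabla f(p),c-p\rangle\ge\frac1L\|\nabla f(c_\vartheta)-\nabla f(p)\|^2\ge\frac{1-\eta}L\|\nabla f(c)-\nabla f(p)\|^2-\frac{d^{16/15}}\eta.$$

By (3),

$$\langle\nabla f(z)-\nabla f(c_\vartheta),c-p\rangle\ge-(d^{9/20}+\sqrt L\,d^{8/15})\,d^{3/5}.$$

Both error terms are $o(d)$, so adding the last two inequalities gives (5). □

Define

$$E_n=2\overline\lambda|\langle e_n,s_n\rangle|-\chi q_n^2.$$

Since $\|s_n\|\le q_n$, completing the square gives

$$E_n\le\overline\lambda^2\omega(d_n)^2/\chi.\tag{6}$$

**Lemma 7.** *Let $\sigma_1<\infty$ and $\epsilon>0$. For all large $n$,*

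$$V_{n+1}\le(1-2\mu\beta\alpha_n)V_n+E_n+\epsilon(\alpha_n+d_n).\tag{7}$$

**Proof.** The characterization of the projection, $\|y_n-z_n\|\ge\|s_n\|$ and $\langle\nabla f(\bar x),y_n-\bar x\rangle\ge0$ give

$$\|y_n-\bar x\|^2\le\|z_n-\bar x\|^2-\|s_n\|^2-2\lambda_n\langle\nabla f(z_n)-\nabla f(\bar x),y_n-\bar x\rangle.$$

Write $y_n-\bar x=(c_n-\bar x)+s_n$ and $\Delta_n=\nabla f(c_n)-\nabla f(\bar x)$. By Lemma 6, for large $n$ the last inner product is at least

$$\frac{1-\eta}L\|\Delta_n\|^2+\langle\Delta_n,s_n\rangle+\langle e_n,s_n\rangle-\eta d_n\ge-\frac{L\|s_n\|^2}{4(1-\eta)}+\langle e_n,s_n\rangle-\eta d_n.$$

Choose $\eta$ so small that $2\overline\lambda\eta\le\epsilon$ and $1-\overline\lambda L/(2(1-\eta))\ge\nu$. The Mann step satisfies

$$\|t_n-\bar x\|^2\le\|y_n-\bar x\|^2-\beta_n(1-\beta_n)r_n^2.$$

Put $\tilde x_n=\rho_nz_n+(1-\rho_n)t_n$. By convexity of the squared norm, for large $n$,

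$$\|\tilde x_n-\bar x\|^2\le\|z_n-\bar x\|^2+E_n-\chi q_n^2+\epsilon d_n.$$

Now $\|z_n-\bar x\|^2=V_n+o(\alpha_n)$ and $x_{n+1}=\tilde x_n-\mu\alpha_nF(t_n)$. Hence

$$V_{n+1}\le(1-2\mu\beta\alpha_n)V_n+E_n+\epsilon d_n+o(\alpha_n)-\chi q_n^2-2\mu\alpha_n\Theta_n,$$

where $\Theta_n=\langle F(t_n),\tilde x_n-\bar x\rangle-\beta V_n$ is bounded. It remains to show that

$$-2\mu\Theta_n\le\epsilon/2+\chi q_n^2/\alpha_n\quad\text{for large }n.$$

Suppose this fails along a subsequence. Then $q_n\to0$ along it, and we may assume $c_n\rightharpoonup p$. We have $\|U_jc_n-c_n\|\le2q_n\to0$ for every $j$, and

$$\|P_C(c_n-\hat\lambda\nabla f(c_n))-c_n\|\le q_n+d_n+\overline\lambda\|e_n\|+|\lambda_n-\hat\lambda|\,\|\nabla f(c_n)\|\to0.$$

Thus $p\in\Omega$ by Lemma 2. The distances from $x_n$, $\tilde x_n$ and $t_n$ to $c_n$ tend to zero along the subsequence. Strong monotonicity now gives $\liminf\Theta_n\ge\langle F(\bar x),p-\bar x\rangle\ge0$, a contradiction. □

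The next lemma is where dimension and relaxation enter. Assume (R) and $\rho>0$. To a large index $n_*$ we associate

$$\tau=K_1\alpha_{n_*},\qquad J=\Big\lfloor\frac{\log(1/\tau)}{20\log(2/\rho)}\Big\rfloor,\qquad\mathcal W=\{n_*,\dots,n_*+J-1\},$$

and call $\mathcal W$ a *window*. The bound (6) would allow a contribution of order $J\omega(\tau)^2$ from a window. In fact, $J$ can be replaced by $10N$.

**Lemma 8.** *Assume (R), $\rho>0$, $N=\dim H<\infty$ and $\sigma_1<\infty$. As $n_*\to\infty$,*

$$\sum_{n\in\mathcal W}E_n\le10N\,\overline\lambda^2\omega(\tau)^2/\chi+o(J\tau).$$

**Proof.** All statements below hold for large $n_*$. Since $J=O(\log n_*)$, we have $\alpha_n/\alpha_{n_*}\to1$ uniformly on $\mathcal W$. By Lemma 4, for $n\in\mathcal W$,

$$d_n\le\tau,\qquad\|z_{n+1}-\rho_nz_n-(1-\rho_n)t_n\|\le\mu G\alpha_n+\varepsilon_{n+1}\le\tau.\tag{8}$$

Also $\|e_n\|^2\le\omega(\tau)^2=O(\tau\log(1/\tau))$.

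*Case 1: $q_n\ge\tau^{9/20}$ for some $n\in\mathcal W$.* Each $E_k$ is at most $2\overline\lambda^2\omega(\tau)^2/\chi-\chi q_k^2/2$. So the sum is at most

$$O(\tau\log^2(1/\tau))-\chi\tau^{9/10}/2<0.$$

*Case 2: $q_n<\tau^{9/20}$ for all $n\in\mathcal W$.* By (8), $\|z_{n+1}-z_n\|\le q_n+2\tau$. Hence the set

$$\mathcal P=\{c_n,\ y_n,\ U_{j_n}y_n:n\in\mathcal W\}\subset C$$

has diameter $O(J\tau^{9/20})\le\tau^{2/5}$. Fix $m\in\mathcal W$ and put $\psi(p)=\langle e_m,p-c_m\rangle$. Inequality (4) with $\vartheta=\tau^{7/20}$ gives

$$\psi(p)\le O\big(\tau^{23/20}\sqrt{\log(1/\tau)}\big)\le\tau^{9/8}\qquad(p\in\mathcal P).\tag{9}$$

Let $n\in\mathcal W$ with $n<m$. Iterating (8) shows that $c_m$ is within $(J+2)\tau$ of a convex combination of $c_n$ and the points $y_k,U_{j_k}y_k$ with $n\le k<m$. The weights of $c_n$ and $y_n$ are

$$\prod_{n\le k<m}\rho_k\qquad\text{and}\qquad(1-\rho_n)(1-\beta_n)\prod_{n<k<m}\rho_k.$$

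Both are at least a fixed positive multiple of $(\rho/2)^J\ge\tau^{1/20}$. The corresponding weighted mean of $\psi$ is at least $-(J+2)\tau\omega(\tau)\ge-\tau^{9/8}$.

Together with (9), this forces $|\psi(c_n)|$ and $|\psi(y_n)|$ to be $O(\tau^{43/40})$. Subtracting gives

$$|\langle e_m,s_n\rangle|\le\tau^{21/20}\qquad(n<m,\ \ n,m\in\mathcal W).\tag{10}$$

Call $m$ *heavy* if $|\langle e_m,s_m\rangle|>\tau^{41/40}$. Identify $H$ with $\mathbb R^N$ and put

$$B_m=\tau^{11/10}I+\sum_{n_*\le n<m}s_ns_n^{\mathsf T}.$$

By (10),

$$\langle B_me_m,e_m\rangle\le\tau^{11/10}\omega(\tau)^2+J\tau^{21/10}\le\tau^{83/40}.$$

For heavy $m$, the Cauchy–Schwarz inequality therefore gives

$$\frac{\det B_{m+1}}{\det B_m}=1+\langle B_m^{-1}s_m,s_m\rangle\ge\frac{\langle e_m,s_m\rangle^2}{\langle B_me_m,e_m\rangle}\ge\tau^{-1/40}.$$

For every other $m$ this ratio is at least $1$. All eigenvalues of $B_{n_*+J}$ are at most $\tau^{11/10}+J\tau^{9/10}\le\tau^{17/20}$, so the product of the ratios is at most $\tau^{-N/4}$.

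Hence at most $10N$ indices are heavy. We bound their terms by (6). The remaining terms add up to at most $2\overline\lambda J\tau^{41/40}=o(J\tau)$. □

**Theorem 1.** *Assume (A1)–(A3), and let $\{x_n\}$ be generated by Algorithm 1.*

*(i) We have $\limsup\|x_n-\bar x\|^2\le K\sigma_0$. In particular, $x_n\to\bar x$ strongly if $\omega(t)=o(\sqrt t)$.*

*(ii) If $N=\dim H<\infty$, $\rho>0$ and (R) holds, then*

$$\limsup\|x_n-\bar x\|^2\le200K\log(2/\rho)\,N\sigma_1.$$

*In this case, $x_n\to\bar x$ if $\omega(t)=o(\sqrt{t\log(1/t)})$.*

**Proof.** (i) We may assume $\sigma_0<\infty$. Fix $\epsilon>0$ and put $S=\overline\lambda^2\sigma_0/\chi+2\epsilon$. By (6) and (7), for large $n$,

$$V_{n+1}\le(1-2\mu\beta\alpha_n)V_n+\epsilon\alpha_n+Sd_n.$$

Put $W_n=V_n+S\delta_n/(1-\bar\rho)$. Using (2) and $\delta_n\to0$, we get

$$W_{n+1}\le(1-2\mu\beta\alpha_n)W_n+\alpha_n(\epsilon+SK_1+o(1)).$$

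Apply Lemma 3 and let $\epsilon\downarrow0$.

(ii) We may assume $\sigma_1<\infty$. Divide the large indices into consecutive windows $\mathcal W_i$. Let $v_i$ be the value of $V_n$ at the first index of $\mathcal W_i$, and put $A_i=\sum_{n\in\mathcal W_i}\alpha_n$. Then $A_i\to0$ and $\sum A_i=\infty$. On $\mathcal W_i$ we have $J\tau=(K_1+o(1))A_i$ and

$$\omega(\tau)^2\le(20\sigma_1\log(2/\rho)+o(1))J\tau.$$

By (6) and (7), $V_n$ increases by at most $O(\tau\log(1/\tau))$ in one step. Thus, uniformly for $n\in\mathcal W_i$,

$$v_{i+1}-o(1)\le V_n\le v_i+o(1).\tag{11}$$

Sum (7) over $\mathcal W_i$ and use Lemma 8 and (11). This gives

$$(1+2\mu\beta A_i)v_{i+1}\le v_i+A_i\Big(\frac{200K_1\overline\lambda^2}\chi\log(2/\rho)N\sigma_1+\epsilon(1+K_1)+o(1)\Big).$$

Divide by $1+2\mu\beta A_i$, apply Lemma 3 and (11), and let $\epsilon\downarrow0$. □

We now show that both thresholds, and the factor $N$, are sharp.

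**Theorem 2.** *Let $\rho\in[0,1)$ and $\gamma\in(0,1]$. There are $c_*>0$ and admissible weights $\alpha_n\sim4(1-\rho)n^{-\gamma}$, depending only on $\rho$ and $\gamma$, with the following property.*

*In every real Hilbert space of dimension $3\le N\le\infty$ there is an instance satisfying (A1)–(A3), with $M=1$, $L=\beta=\kappa=1$ and $G\le\sqrt6$, such that*

*(a) $\sigma_0\le12$ if $\rho=0$ or $N=\infty$;*

*(b) $N\sigma_1\le36$ if $\rho>0$ and $N<\infty$.*

*On this instance, Algorithm 1 with $\theta=0$, $\mu=\frac14$, $\rho_n=\rho$, $\lambda_n=1$, $\beta_n=\frac12$ and $x_0=x_1=0$ satisfies*

$$d(x_n,\Omega)\to0,\qquad\|x_{n+1}-x_n\|\to0,\qquad\limsup\|x_n-\bar x\|\ge c_*.$$

**Proof.** *Step 1: the constraints and the weights.* Write $H=\mathbb R\times\mathbb R\times Z$ and $x=(u,v,w)$. Let $\{\mathbf e_j\}$ be an orthonormal basis of $Z$ if $N<\infty$, and an orthonormal sequence otherwise. Define

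$$C=\{(u,v,w):0\le u\le1,\ -1\le v\le0,\ \|w\|\le1,\ v+\langle\mathbf e_j,w\rangle\le0\ \ \forall j\},$$

$$U(u,v,w)=\big(u(1-\|w\|^2/4),0,0\big),\qquad F(x)=x-(1,1,0).$$

The point $(\frac12,-\frac12,0)$ is interior to $C$, and $U(C)\subset C$. On $C$, the gradient of the first component of $U$ has squared norm

$$(1-\|w\|^2/4)^2+u^2\|w\|^2/4\le1.$$

So $U$ is nonexpansive, and $\operatorname{Fix}U=[0,1]\times\{0\}\times\{0\}$.

Put $b_1=0$ and $b_n=(n+n_0)^{-\gamma}$ for $n\ge2$. Choose $n_0$ so that $b_2\le\min\{e^{-3},(1-\rho)/8\}$ and $b_{n+1}>\rho b_n$ for all $n$. Set

$$a_n=b_{n+1}-\rho b_n,\qquad\alpha_n=4a_n.$$

These weights satisfy (C3), (C5) and (R).

*Step 2: the objective.* On $(0,e^{-3}]$ let

$$h(t)=\sqrt t\ \text{ in case (a)},\qquad h(t)=\sqrt{\frac{t\log(1/t)}{N-2}}\ \text{ in case (b)},$$

and put $\Psi(t)=\int_0^th$. Then $h\le1$ and $h(t)t^{-1/3}$ is increasing. Consequently $\Psi(t)\le\frac34th(t)$, and $h'(t)\to\infty$ as $t\downarrow0$.

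Let $o_i\in\{0,\mathbf e_1,\mathbf e_2,\dots\}$, for $i\ge2$, be directions to be chosen in Step 4. Define

$$\ell_i(x)=\Psi(b_i)+h(b_i)\big(v+\langle o_i,w\rangle-b_i\big),$$

$$\Phi(x)=\max\Big\{\sum_{i\ge2}\big(\pi_i\ell_i(x)-\tfrac14i^{-5}\pi_i^2\big):\pi_i\ge0,\ \sum_i\pi_i\le1\Big\},$$

$$f(x)=-v+\tfrac12\|w\|^2+\Phi(x).$$

The feasible set of multipliers is compact under coordinatewise convergence. Since $\ell_i\to0$ uniformly on bounded sets, the maximized expression is jointly continuous in $(\pi,x)$. It is also strictly concave in $\pi$. Hence the maximizer $\pi(x)$ is unique and continuous in $x$.

Since $\nabla\ell_i\to0$, the subgradient $\sum_i\pi_i(x)\nabla\ell_i$ of the convex function $\Phi$ is norm continuous in $x$. So $\Phi$ is continuously differentiable, with this gradient.

If $\pi_i(x)>0$, then $\ell_i(x)>0$, and therefore $v+\langle o_i,w\rangle>b_i/4$. This linear functional is nonpositive on $C$ and has norm at most $\sqrt2$, so $b_i<6\,d(x,C)$. It follows that $\Phi$ and $\nabla\Phi$ vanish on $C$, and that for small $t$

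$$\omega(t)\le t+\sqrt2\,h(6t).$$

This proves (a) and (b). Moreover $L=1$, $\Omega=\operatorname{Fix}U$ and $\bar x=(1,0,0)$.

*Step 3: the iterates.* Write $x_n=(u_n,v_n,w_n)$ and $\nabla\Phi(x_n)=(0,p_n,k_n)$. Then $0\le p_n\le1$ and $\|k_n\|\le1$, and $k_n$ has nonnegative coordinates. If $u_n\in[0,1]$ and $v_n\ge0$, then

$$y_n=P_C(u_n,v_n+1-p_n,-k_n)=(u_n,0,-k_n).$$

The algorithm becomes

$$\begin{aligned}
u_{n+1}&=u_n+a_n(1-u_n)-\tfrac18(1-\rho-a_n)u_n\|k_n\|^2,\\
v_{n+1}&=\rho v_n+a_n,\\
w_{n+1}&=\rho w_n-\tfrac12(1-\rho-a_n)k_n.
\end{aligned}\tag{12}$$

By induction, $u_n\in[0,1]$, $v_n=b_n$ and $\|w_n\|\le1$, and $w_n$ has nonpositive coordinates.

In particular, $\ell_i(x_n)$ is at most the value at $b_n$ of the tangent to $\Psi$ at $b_i$. Among $i\ne n$, this value is largest for $i=n-1$ or $i=n+1$. For large $n$ we have $h'\ge1$ on $(0,b_{n-1}]$, so these two tangents lie below $\Psi(b_n)$ by at least

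$$\tfrac12(b_n-b_{n\pm1})^2\sim\tfrac12\gamma^2n^{-2-2\gamma}.$$

Hence there is $n_1$, independent of the directions $o_i$, such that

$$\max\Big\{0,\sup_{i\ne n}\ell_i(x_n)\Big\}\le\Psi(b_n)-n^{-5}\qquad(n\ge n_1).$$

Suppose that $n\ge n_1$ and $|\langle o_n,w_n\rangle|\le\frac12n^{-5}$. Then $\ell_n(x_n)-\frac12n^{-5}\ge\Psi(b_n)-n^{-5}$. The multiplier with $\pi_n=1$ therefore satisfies the first order optimality condition. Thus, for $n\ge n_1$,

$$|\langle o_n,w_n\rangle|\le\tfrac12n^{-5}\quad\Longrightarrow\quad k_n=h(b_n)o_n.\tag{13}$$

*Step 4: the directions.* Let $J_i$ be the least positive integer with $\rho^{J_i}\le2^{-5i-6}$. Put $m_i=N-2$ if $N<\infty$, and $m_i=J_i$ otherwise.

For $2^i\ge n_1$, divide the block $\mathcal B_i=\{2^i,\dots,2^{i+1}-1\}$ into consecutive rounds of length $J_i+m_i$. In each complete round, let $o_n$ equal $0$ for the first $J_i$ indices and then run through $\mathbf e_1,\dots,\mathbf e_{m_i}$. Put $o_n=0$ at all other indices.

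We claim that $k_n=h(b_n)o_n$ for all $n\ge n_1$. If $o_n=0$, this is (13). If $o_n=\mathbf e_j$ with $n\in\mathcal B_i$, then by induction the preceding $J_i$ vectors $k_l$ have zero $j$th coordinate. By (12), $|\langle\mathbf e_j,w_n\rangle|\le\rho^{J_i}\le\frac12n^{-5}$, and (13) applies again.

It follows that $k_n\to0$ and $w_n\to0$. Hence $d(x_n,\Omega)\to0$ and $\|x_{n+1}-x_n\|\to0$.

*Step 5: the error.* Put $b=b_{2^{i+1}}$. Since $\gamma\le1$, we have $\sum_{\mathcal B_i}a_n\le2^{i+1}b$. On the other hand,

$$\sum_{\mathcal B_i}\|k_n\|^2\ge(1-o(1))\,2^ib\cdot\frac{m_i}{J_i+m_i}\cdot\frac{h(b)^2}b.$$

In case (a), the product of the last two factors is at least $\frac12$. In case (b), it tends to $\frac15\gamma\log(1/\rho)$. So there is $c'>0$, depending only on $\rho$ and $\gamma$, such that for all large $i$

$$\sum_{\mathcal B_i}\|k_n\|^2\ge c'\sum_{\mathcal B_i}a_n.$$

Put $c_*=\min\{\frac12,(1-\rho)c'/64\}$, and suppose that $u_n\ge1-c_*$ for all large $n$. Then (12) gives

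$$u_{n+1}-u_n\le c_*a_n-\frac{1-\rho}{32}\|k_n\|^2.$$

Thus $u_n$ decreases by at least $c_*\sum_{\mathcal B_i}a_n$ over each late block. This contradicts $u_n\ge0$ and $\sum a_n=\infty$. Hence $\|x_n-\bar x\|\ge c_*$ infinitely often. □

**Remark 1.** For fixed $\rho$, the constant $K$ is bounded independently of $N$ on these instances. So the factor $N$ in Theorem 1(ii) cannot be replaced by any $o(N)$.

## 4. Applications

For exterior moduli of Hölder type, Theorems 1 and 2 give a complete classification.

**Corollary 1.** *Let $\dim H\ge3$, $\rho\in[0,1)$ and $r\in(0,1]$. The following are equivalent.*

*(i) Algorithm 1 converges strongly to $\bar x$ for all instances satisfying (A1)–(A3) and $\omega(t)=O(t^r)$, all starting points, and all admissible parameters satisfying (R) and $\rho_n\to\rho$.*

*(ii) Either $r>\frac12$, or else $r=\frac12$, $\rho>0$ and $\dim H<\infty$.*

The applications in [1, Section 4] replace the $U_j$ by projected gradient mappings or resolvents. These are evaluated only at $y_n\in C$, so Theorem 1 covers them under (A1)–(A3). Only $f$ needs an exterior condition.

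If no such condition is available, the usual remedy of one more projection works.

**Corollary 2.** *Assume (A1)–(A3), and replace $\nabla f(z_n)$ by $\nabla f(P_Cz_n)$ in Algorithm 1. Then $x_n\to\bar x$ strongly, whatever $\omega$ is.*

**Proof.** Repeat the proof of Lemma 7 with $e_n=0$, using Lemma 1 in place of Lemma 6. Then $E_n\le0$, and the proof of Theorem 1(i) applies with $S=2\epsilon$. □

## 5. Examples

**Example 1.** The conclusion of [1, Theorem 1] already fails in the plane. Let $C=[0,1]\times[-1,0]$, write $v_+=\max\{v,0\}$, and put

$$f(u,v)=\tfrac12v^2+\tfrac23v_+^{3/2},\qquad U(u,v)=\big(u(1-v^2/4),0\big),\qquad F(x)=x-(1,1).$$

Then (A1)–(A3) hold with $L=1$, and $\omega(t)=t+\sqrt t$. We have $\Omega=[0,1]\times\{0\}$ and $\bar x=(1,0)$.

Take $\theta=0$, $\mu=\frac14$, $\lambda_n=1$, $\beta_n=\frac12$, $\rho_n=\rho$, $\alpha_n=4a_n$ and $x_0=x_1=0$. Put $k_n=\min\{1,\sqrt{(v_n)_+}\}$. Then $u_n$ obeys the first line of (12), and

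$$v_{n+1}=\rho v_n+a_n-\tfrac12(1-\rho-a_n)k_n.\tag{14}$$

Let $\rho=0$ and $a_n=1/(n+16)$. By induction, $v_{2i-1}\le0$ and $v_{2i}=a_{2i-1}$. Therefore

$$u_{2i+1}=u_{2i-1}+a_{2i-1}\Big(2-\frac{17}8u_{2i-1}\Big)+O(i^{-2}).$$

By Lemma 3 applied to $|u_{2i-1}-16/17|$,

$$x_n\to(16/17,\,0)\ne\bar x.$$

The limit is feasible, and a stopping test based on $\|x_n-x_{n-1}\|$ is eventually passed.

**Example 2.** Condition (R) cannot be omitted from Theorem 1(ii). Use the instance of Example 1, which has $\sigma_1=0$, with any $\rho\in(0,1)$. Choose the weights in phases $i=i_0,i_0+1,\dots$, where $i_0$ is large. Each phase starts with $v_n\le0$ and proceeds as follows.

1. While $v_n<-1/(2i)$, take $a_n=\min\{2^{-n}/i,\rho|v_n|/2\}$. By (14), $v_n$ stays negative and shrinks geometrically in absolute value.
2. Take one step with $a_n=1/i$. This gives $1/(2i)\le v_{n+1}\le1/i$.
3. Take one step with weight $2^{-n}/i$. It has $k_{n+1}^2\ge1/(2i)$, and it makes $v_{n+2}$ negative because $i_0$ is large.

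These weights satisfy (C3) and (C5), and $\sum_{l\le n}k_l^2\ge\frac12\sum_{l\le n}a_l-O(1)$. Summing the first line of (12), as in Step 5, shows that $u_n\not\to1$.

## 6. Conclusions

For bounded constraint sets with nonempty interior, we have found how regular the gradient must be outside $C$ to guarantee that the method of [1] selects the bilevel solution. With weights satisfying (R) and dimension at least three, the critical modulus is $\sqrt{t\log(1/t)}$ when the dimension is finite and $\rho>0$. It is $\sqrt t$ otherwise.

Sharpness here refers to guarantees valid for all the remaining parameters. Our counterexamples use $\lambda_n=1/L$ and the admissible choice $\theta_n=0$, and we do not claim failure for every parameter choice. Unbounded sets are not treated, nor is the sharpness of the logarithmic threshold in the plane.

## References

1. Yimer, S.E.; Kumam, P.; Gebrie, A.G.; Wangkeeree, R. Inertial method for bilevel variational inequality problems with fixed point and minimizer point constraints. *Mathematics* **2019**, *7*, 841.
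2. Yamada, I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*; Elsevier, 2001; pp. 473–504.
3. Xu, H.K. Averaged mappings and the gradient-projection algorithm. *J. Optim. Theory Appl.* **2011**, *150*, 360–378.
4. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
5. Shehu, Y.; Vuong, P.T.; Zemkoho, A. An inertial extrapolation method for convex simple bilevel optimization. *Optim. Methods Softw.* **2021**, *36*, 1–19.
6. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
7. Nesterov, Y. Universal gradient methods for convex optimization problems. *Math. Program.* **2015**, *152*, 381–404.
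8. Bello Cruz, J.Y.; Nghia, T.T.A. On the convergence of the forward–backward splitting method with linesearches. *Optim. Methods Softw.* **2016**, *31*, 1209–1238.
9. Drori, Y. On the properties of convex functions over open sets. arXiv:1812.02419.
10. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. Preprint, 2026, arXiv:2612.09454.
11. Dani, V.; Hayes, T.P.; Kakade, S.M. Stochastic linear optimization under bandit feedback. In *Proceedings of COLT*, 2008.
12. Russo, D.; Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems 26*, 2013.
13. Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Program.* **2005**, *103*, 127–152.
14. Pérez-Aros, P.; Vilches, E. An enhanced Baillon–Haddad theorem for convex functions defined on convex sets. *Appl. Math. Optim.* **2021**, *83*, 2241–2252.
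15. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer, 2017.
16. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
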